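# Markov Chain Variance Estimation: The Price of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the asymptotic variance of a bounded function of a Markov chain can be estimated from one trajectory by a recursion that keeps $M$ bits. For chains with $S$ states and mixing time $\tau$, the minimax mean squared error (MSE) after $n$ steps is of order
$$\frac{\tau^3}{n}\log\Big(2+\frac SM\Big),$$
provided that $M\ge C\log(nS)$ and $n\ge\tau S^{1+\epsilon}$ for a fixed $\epsilon>0$. Our estimator does constant work per observation and needs no run length in advance. With only $O(\log(nS))$ bits, its MSE is $O(\tau^3\log(2S)/n)$ at every run length. The stochastic approximation estimator of Agrawal, Prashanth and Maguluri stores $S+3$ real numbers, and its error bound is at least of order $S^4/n$. The dependence on $S$ therefore drops from polynomial to logarithmic in both memory and error. Our lower bound covers all randomized one-pass estimators and shows that the rate $\tau^3/n$ requires $\Omega(S)$ bits.

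## 1 Introduction

Let $(X_k)$ be an irreducible, aperiodic Markov chain with finitely many states, and let $f$ be a function with stationary mean $\bar f$. The normalized sum $n^{-1/2}\sum_{k<n}(f(X_k)-\bar f)$ has a Gaussian limit, whose variance $\kappa(f)$ is the *asymptotic variance*. It sets the width of confidence intervals in Markov chain Monte Carlo. In average reward reinforcement learning (RL), it measures the risk of a policy.

Long runs call for recursive estimators, which update a small summary and discard the data. Agrawal, Prashanth and Maguluri (2024), cited below as APM, gave such an estimator with a finite sample MSE of order $1/n$. It uses stochastic approximation (SA) to learn a solution of the Poisson equation, and so it holds one number per state. Its error bound is polynomial in the number of states $S$. Function approximation reduces the storage but introduces a bias that does not vanish. Lag window estimators need no table, but their MSE has an extra factor $\log n$.

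APM ask for lower bounds in terms of $S$ and the mixing of the chain, and for exact estimation when $S$ is large. We study both questions with memory as an explicit resource.

### 1.1 Contributions

Write $\tau$ for the mixing time and $N=n/\tau$.

1. **A $1/n$ rate without a value table.** We give a recursive estimator that uses $O(\log(nS))$ bits and has MSE $O(\tau^3\log(2\min\{S,N\})/n)$. With $M$ bits and $N\ge S^{1+\epsilon}$, the logarithm improves to $\log(2+S/M)$ (Theorem 2.1).

2. **An improvement on every chain.** In terms of the conditioning parameter $\Delta_1$ of APM, the logarithmic-memory estimator has MSE $O(\log(2S)/(\Delta_1^3n))$. For every chain, this improves the coefficient of $1/n$ in their Theorem 2.1 by a factor of order at least $S/\log(2S)$ (Corollary 2.2).

3. **A matching lower bound.** No $M$-bit estimator improves on these minimax rates, even with unlimited computation, a free clock and free randomness (Theorem 3.1 and Corollary 3.2). The bounds match unless both $M>S^{1-\epsilon}$ and $S^{1-\epsilon}<N<S^{1+\epsilon}$. We leave that transition range open.

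### 1.2 Related Literature

**Table 1.** Estimators of $\kappa(f)$ for a finite chain.

| Estimator | Reference | MSE | Memory |
|---|---|---|---|
| Recursive batch means | Wu (2009) | $O(n^{-2/3})$ | $O(1)$ reals |
| Flat-top window | Politis and Romano (1995) | $O(\log n/n)$ | $O(1)$ reals, in block form |
| Regenerative | Glynn and Iglehart (1987) | root-$n$ limit theorem | $O(1)$ reals |
| Linear SA | APM | $O(1/n)$, coefficient $\Omega(S^4)$ | $S+3$ reals |
| This work, all $n$ | Theorem 2.1 | $O(\tau^3\log(2S)/n)$ | $O(\log(nS))$ bits |
| This work, $N\ge S^{1+\epsilon}$ | Corollary 3.2 | $\Theta(\tau^3\log(2+S/M)/n)$ | $M$ bits |

**Batch means and lag windows.** Online versions were developed by Wu (2009) and by Leung and Chan (2022). Xiao and Wu (2011) reach the optimal rate up to a logarithmic factor in one pass when covariances decay geometrically. Moulines, Naumov and Samsonov (2025) bound the error of overlapping batch means explicitly in the mixing time. These methods use only the values $f(X_k)$. For short lags we use the trapezoidal window of Politis and Romano (1995). We then telescope over window lengths, as in multilevel Monte Carlo (Giles, 2008).

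**Regenerative and plug-in estimators.** Observing the states permits root-$n$ convergence (Glynn and Iglehart, 1987; Trevezas and Limnios, 2009). Calvin and Nakayama (1998) reduce variance by recombining pieces of a path at common states. Our treatment of long lags rests on the same principle. We implement it with a quantized recursion on a small set of states at a time.

**Poisson equations.** APM is the closest work. Douc et al. (2022) obtain the Monte Carlo rate using additional coupled simulations. Tian et al. (2026) improve the dependence on conditioning in average reward temporal difference learning, where the target is the value function.

**Inference with limited memory.** Berg, Ordentlich and Shayevitz (2024) survey this area. Treating the memory passed between blocks of a stream as a message is a standard reduction; see Dagan and Shamir (2018). That an $M$-bit message has Fisher information of trace $O(M)$ is shown by Barnes, Han and Özgür (2020). We use both ideas, with a new family of chains whose states are encrypted by a key too long to store.

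### 1.3 Setup and Asymptotic Variance

Let $\delta(P)=\max_{x,y}\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}$. For integers $S\ge2$ and $\tau\ge1$, let $\mathcal P(S,\tau)$ consist of the irreducible, aperiodic transition matrices on subsets of $\{1,\dots,S\}$ with $\delta(P^\tau)\le1/2$. The smallest such $\tau$ is within a factor of two of the usual mixing time.

We write $\pi$ for the stationary law and assume $|f|\le1$. The initial law is arbitrary. The letters $c,C$ denote positive absolute constants that may change between occurrences. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

Since $\delta$ is submultiplicative,
$$|P^kh(x)-\pi(h)|\le2^{1-\lfloor k/\tau\rfloor}\|h\|_\infty .\tag{1}$$
Let $\gamma_k=\operatorname{Cov}_\pi(f(X_0),f(X_k))$, and let $V$ solve $V-PV=f-\bar f$. Then (APM, Proposition 1.1)
$$\kappa=\kappa_P(f)=\gamma_0+2\sum_{k\ge1}\gamma_k=2\pi\big((f-\bar f)V\big)-\gamma_0 .$$
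By (1), $|\gamma_k|\le2^{1-\lfloor k/\tau\rfloor}$, so $0\le\kappa\le8\tau$. The chain $(1-p)I+pP$ has Poisson solution $V/p$. Hence
$$\kappa_{(1-p)I+pP}+\gamma_0=(\kappa_P+\gamma_0)/p .\tag{2}$$

An **$M$-bit estimator** starts from a fixed $Z_0\in\{0,1\}^M$ and updates
$$Z_{k+1}=F_k(Z_k,X_k,f(X_k),\omega)\in\{0,1\}^M .$$
It outputs a function $\kappa_n$ of $(Z_n,\omega)$. The seed $\omega$ is independent of the chain. All the maps are arbitrary and may depend on $S,\tau,n$. Define
$$\mathcal R_n(S,\tau,M)=\inf_{M\text{-bit estimators}}\ \sup\ \mathbb E(\kappa_n-\kappa)^2,$$
where the supremum is over $P\in\mathcal P(S,\tau)$, $|f|\le1$ and initial laws.

## 2 Variance Estimation: Limited Memory Setting

### 2.1 The Algorithm

The inputs are $S$, $\tau$ and a table budget $m\ge1$. We first describe the estimator for a fixed horizon.

**Frames.** Let $\hat f\in[-1,1]$ be a preliminary estimate of $\bar f$, and put $g=(f-\hat f)/2$. For $j$ a power of two, let $\ell_j=2j\tau$. A *level-$j$ frame* consists of five consecutive blocks $I_0,\dots,I_4$, each of $\ell_j$ time steps. Let $g_r$ be the average of $g(X_t)$ over $I_r$. From a frame we compute
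$$A=g_1,\qquad B=\tfrac13(2g_3+g_4),\qquad Y=X_{\min I_3-j\tau}.$$
Both $A$ and $B$ lie in $[-1,1]$. We call $Y$ the *pivot*. It is at least $j\tau$ steps away from both $I_1$ and $I_3$.

**Estimating long-lag covariances.** Lags of order $\ell_j$ contribute to $\kappa$ through $\operatorname{Cov}_\pi(A,B)$. Given the pivot, $A$ and $B$ are independent, so $A$ can be replaced by its conditional mean. Apart from the centering error, that mean is exponentially small in $j$. The resulting variance reduction pays for processing the states one group at a time.

Algorithm 1 tracks the conditional mean with an SA iterate $W$. The amount $D$ removed from $A$ is proportional to the SA increment. These amounts therefore telescope at each state, and Stage 4 compensates for their total. We write $[z]_\alpha$ for $z$ rounded toward zero to a multiple of $\alpha$.

> **Algorithm 1: One group at one level**
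>
> **Input:** level $j$, set of states $\mathcal G$, integer $q$, step size $\alpha\in(0,1]$.
>
> **Initialization:** $T=0$, and $U(x)=W(x)=0$ for $x\in\mathcal G$.
>
> Each of the following stages lasts $q$ level-$j$ frames.
>
> 1. In each frame with $Y\in\mathcal G$ and $U(Y)=0$, set $U(Y)=\pm1$ with probabilities $(1\pm B)/2$.
> 2. Ignore the observations.
> 3. In each frame with $Y\in\mathcal G$, set
> $$D=|U(Y)|\,[A-W(Y)]_\alpha,\qquad W(Y)\leftarrow W(Y)+\alpha D,\qquad T\leftarrow T+(A-D)B .$$
> 4. Ignore the observations and go through $\mathcal G$, one entry per time step. Add $W(x)U(x)/\alpha$ to $T$ and clear the entry.
>
> **Output:** $T/q$.

**Estimating $\kappa$.** Let $\langle z\rangle$ be the least power of two that is at least $z$.

> **Algorithm 2: Estimating $\kappa$ with horizon $n$**
>
> Put $N=n/\tau$. If $N<1024$, output $0$. Otherwise put
> $$G=\langle(2+S/m)^2\rangle,\qquad J=\langle\log_2N\rangle,\qquad j_0=\begin{cases}\langle16\log_2G\rangle&\text{if }N\ge S(GJ)^{27},\\ J&\text{otherwise.}\end{cases}$$
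> Perform the following steps on consecutive parts of the trajectory.
>
> 1. Let $\hat f$ be the average of $f$ over $\lfloor n/4\rfloor$ observations.
> 2. Let $\hat\kappa$ be the average of $4\ell_{j_0}g_1(g_1+2g_2)$ over $q_0=\lfloor N/(40j_0)\rfloor$ level-$j_0$ frames.
> 3. For each power of two $j$ with $j_0\le j<J$, put
> $$u=Gj,\qquad q=\lfloor N/u^3\rfloor,\qquad\alpha=u^{-8}.$$
> Split $\{1,\dots,S\}$ into $u$ intervals of size at most $\lceil S/u\rceil$, possibly empty. Run Algorithm 1 on each in turn, and add $12\ell_j$ times its output to $\hat\kappa$.
>
> **Output:** $\hat\kappa$.

To keep the precision finite, we truncate the values of $f$ and $\hat f$ to multiples of $1/n$. We truncate each contribution to $\hat\kappa$ to a multiple of $n^{-2}$.

**Unknown run length.** Run Algorithm 2 on consecutive segments of lengths $1,2,4,\dots$. The estimate $\kappa_n$ is the output of the last segment completed by time $n$.

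### 2.2 Convergence Rates

**Theorem 2.1.** *Up to time $n$, the estimator uses $O(m+\log(nS))$ bits. Each observation costs $O(1)$ operations on numbers of $O(\log(nS))$ bits, including at most one draw of a uniform random integer. For every $P\in\mathcal P(S,\tau)$, every $|f|\le1$, every initial law and every $n\ge\tau$, the following hold with $N=n/\tau$.*

*(a) Without further conditions,*
$$\mathbb E(\kappa_n-\kappa)^2\le C\,\frac{\tau^3}{n}\log(2\min\{S,N\}).$$

*(b) If $N\ge CS\big[(2+S/m)^2\log(2N)\big]^{27}$, then*
$$\mathbb E(\kappa_n-\kappa)^2\le C\,\frac{\tau^3}{n}\log\Big(2+\frac Sm\Big).$$

*(c) For every $\epsilon>0$, the bound in (b) holds whenever $N\ge S^{1+\epsilon}$, with a constant that depends only on $\epsilon$.*

The constants and the exponent 27 have not been optimized. For $n<\tau$ the output is $0$, and its squared error is at most $64\tau^3/n$.

APM state their guarantee in terms of
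$$\Delta_1=\min\{v^{\mathsf T}D_\pi(I-P)v:\ \|v\|_2=1,\ v^{\mathsf T}\mathbf 1=0\},\qquad D_\pi=\operatorname{diag}(\pi).$$
A nearly periodic chain can have a moderate $\Delta_1$ and a very large $\tau$. The next corollary, proved in Appendix A.3, covers such chains too.

**Corollary 2.2.** *Let $P$ be irreducible and aperiodic on $\{1,\dots,S\}$. Then $\Delta_1\le1/(S-1)$. Given any $\Delta\in(0,\Delta_1]$, there is a recursive estimator with $O(\log(nS))$ bits and $O(1)$ expected work per observation such that, for all $n\ge1$,*
$$\mathbb E(\kappa_n-\kappa)^2\le\frac{C\log(2S)}{\Delta^3\,n}.$$

**Remark.** In the notation of APM's Theorem 2.1(b), their conditions force $\eta\ge1/(2\Delta_1)$ and $\alpha^2/(\alpha\Delta_1-40)\ge160/\Delta_1^2$. The coefficient of $1/n$ in their bound is thus at least $c\Delta_1^{-4}\ge c(S-1)^4$. Corollary 2.2 with $\Delta=\Delta_1$ reduces it by a factor of at least $cS/\log(2S)$. Their theorem also controls an estimate of $V$. Our comparison concerns $\kappa$ only, since we do not store $V$.

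### 2.3 Proof of Theorem 2.1

#### Step 1: Decomposing the variance by lag

Fix $\hat f$ and put $\beta=\pi(g)=(\bar f-\hat f)/2$. Below, $\mathbb E_\pi$ refers to a stationary frame with $\hat f$ held fixed. For a level-$j$ frame, define
$$\kappa^{[j]}=4\ell_j\operatorname{Cov}_\pi(g_1,g_1+2g_2)=4\ell_j\mathbb E_\pi[g_1(g_1+2g_2)]-12\ell_j\beta^2 .$$

**Lemma 2.3.** *We have $|\kappa^{[j]}-\kappa|\le8\tau4^{-j}$. With $A,B$ taken at level $j$,*
$$\kappa^{[2j]}-\kappa^{[j]}=12\ell_j\big(\mathbb E_\pi[AB]-\beta^2\big).$$

The main estimate concerns Algorithm 1. Both lemmas are proved in Appendix A.

**Lemma 2.4.** *Let $q\ge S$ and $\rho=|\beta|+2^{1-j}$. Conditionally on any history before the call, Algorithm 1 satisfies*
$$\mathbb E\Big(\frac Tq-\mathbb E_\pi\big[AB\,\mathbf 1\{Y\in\mathcal G\}\big]\Big)^2\le\frac Cq\Big(\rho+\alpha+\frac{S}{\alpha^2q}\Big).$$

#### Step 2: Time, memory and rounding

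Consider Algorithm 2 with $N\ge1024$. In both cases of the definition, $j_0\le J\le2\log_2N$, so $q_0\ge1$.

Steps 1 and 2 of the algorithm each use at most $n/4$ observations. Level $j$ uses $u\cdot4q\cdot10j\tau\le40n/(G^2j)$ observations. Since $G\ge8$ and $j_0\geq 16$, all levels together use at most $n/4$. The schedule therefore fits within the horizon.

If Step 3 is nonempty, then $N\ge Su^{27}$ at each of its levels. Consequently
$$q\ge Su^{24},\qquad q\ge N/(2u^3).\tag{3}$$
In particular, Stage 4 has time to go through the table. The initial clearing of the table can be spread over Step 1.

Each update moves $W(Y)$ toward $A$ without passing it. Thus $W(x)\in\alpha^2\mathbb Z\cap[-1,1]$, and a table entry takes $O(\log u)$ bits. The table, which is reused by all calls, takes
$$O(\lceil S/u\rceil\log u)=O(S/\sqrt G+\log n)=O(m+\log n)$$
bits. There are $O(1)$ other registers. Each holds a state, a counter, or a rational with numerator and denominator polynomial in $n$. Each observation touches $O(1)$ registers and entries. This proves the resource claims.

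The map $h\mapsto\sqrt{\kappa(h)}$ is a seminorm bounded by $\sqrt{8\tau}\|h\|_\infty$. Truncating $f$ therefore changes $\kappa$ by at most $16\tau/n$. Truncating the contributions changes $\hat\kappa$ by at most $1/n$. Both errors are $O(\tau/\sqrt N)$, so we disregard them from now on.

#### Step 3: Bounding the MSE

Lemma C.1(a) gives $\|\beta\|_4\le CN^{-1/2}$, and the truncation of $\hat f$ does not affect this bound. Let $\kappa^\dagger$ be the value of $\hat\kappa$ when the average in Step 2 and the outputs of Algorithm 1 are replaced by their stationary targets. By Lemma 2.3,
$$|\kappa^\dagger-\kappa|\le8\tau4^{-J}+48J\tau\beta^2 .$$
Hence $\|\kappa^\dagger-\kappa\|_2\le C\tau/\sqrt N$.

For the average in Step 2, condition on $\hat f$. From any starting state, Lemma C.1(a) gives $\|g_r\|_4\le|\beta|+C\sqrt{\tau/\ell_{j_0}}$. Each summand thus has conditional $L^2$ norm at most $C(\tau+\ell_{j_0}\beta^2)$. Apply Lemma C.1(b) and average over $\hat f$. The $L^2$ error of this step is at most
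$$C\tau(1+j_0/N)/\sqrt{q_0}\le C\tau\sqrt{j_0/N}.$$

At a level of Step 3 we have $j\ge16\log_2G$, so $2^{-j}\le G^{-8}2^{-j/2}\le Cu^{-8}$. Also $\mathbb E|\beta|\le CN^{-1/2}\le Cu^{-8}$, and $S/(\alpha^2q)\le u^{-8}$ by (3). By Lemma 2.4 and (3), each call has $L^2$ error at most $Cu^{-5/2}N^{-1/2}$.

There are $u$ calls at this level, each with weight $12\ell_j\le24\tau u$. By Minkowski's inequality, the level contributes at most $C\tau u^{-1/2}N^{-1/2}$. Since $u$ doubles between levels, these errors sum to at most $C\tau/\sqrt N$. Altogether,
$$\mathbb E(\hat\kappa-\kappa)^2\le C\tau^2j_0/N.\tag{4}$$

At time $n$, the last completed segment has length between $n/4$ and $n$. If it is shorter than $1024\tau$, then $N\le4096$ and the zero output has squared error at most $C\tau^2/N$. Otherwise (4) applies to that segment, and there are two cases.

* The segment passes the test in the definition of $j_0$. Then $j_0\le C\min\{\log(2+S/m),\log N\}$, which gives all three bounds. The hypothesis of (b) guarantees this case.
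* The segment fails the test. Then $j_0\le2\log_2N$ and $N\le4S(2G\log_2N)^{27}$. Since $G\le2(2+S)^2$, this implies $\log N\le C\log(2S)$, proving (a). If also $S\le N^{1/(1+\epsilon)}$, it implies $\log N\le C_\epsilon\log G$, proving (c). ∎

## 3 Variance Estimation: Lower Bound

### 3.1 Minimax Rates

**Theorem 3.1.** *For all $S\ge2$, $M\ge1$ and $n\ge\tau\ge1$,*
$$\mathcal R_n(S,\tau,M)\ge c\,\frac{\tau^3}{n}\log(2+\Xi),\qquad\text{where }\ \Xi=\min\Big\{N,\frac{S}{\min\{M,N\}}\Big\}.$$

**Corollary 3.2.** *Fix $\epsilon\in(0,1)$, and let $n\ge\tau$ and $M\ge C\log(nS)$. Up to factors depending only on $\epsilon$,*
$$\mathcal R_n(S,\tau,M)\asymp\frac{\tau^3}{n}\times\begin{cases}\log(2+S/M)&\text{if }N\ge S^{1+\epsilon},\\[2pt] \log(2\min\{S,N\})&\text{if }\min\{M,N\}\le S^{1-\epsilon}.\end{cases}$$

*Proof.* For the upper bounds, apply Theorem 2.1 with $m=\lfloor cM\rfloor$. For the lower bounds, note that $\Xi\ge S/M$ in the first case and $\Xi\ge\min\{S,N\}^\epsilon$ in the second. ∎

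Thus $S^{1-\epsilon}$ bits give the same order of error as $O(\log(nS))$ bits. In long runs, one bit per state in addition to $O(\log(nS))$ working bits gives the rate $\tau^3/n$, and $o(S)$ bits do not.

### 3.2 Proof of Theorem 3.1

#### Step 1: Chains with encrypted states

We spread a weak correlation over $K$ lags. The part of the state that predicts this correlation is encrypted with a long key.

Fix integers $K,d\ge1$ and a number $\theta\in[0,1/2]$. Let $\mathcal H$ be the set of $\pm1$ words of length at most $K$, including the empty word. Identify it with the cyclic group of order $2^{K+1}-1$. A *key* is a map $\sigma:\{1,\dots,d\}\to\mathcal H$.

For $t\in\mathbb Z$, take independent uniform variables $i_t\in\{1,\dots,d\}$, $a_t\in\{\pm1\}$ and $r_t\in\{0,1\}$. Let $H_t=(a_{t-k},\dots,a_{t-1})$, where $k\le K$ is the largest integer with $r_t=\dots=r_{t-k+1}=1$. The word is empty if $r_t=0$. Put
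$$s_t=r_tr_{t-1}\cdots r_{t-K+1}\,\bar a_t,\qquad\bar a_t=\frac1K\sum_{k=1}^Ka_{t-k}.$$
Then $s_t$ is a function of $H_t$. Given all these variables, draw independent signs $b_t$ with means $\theta s_t$. Define
$$\widetilde X_t=\big(i_t,\ H_t+\sigma(i_t),\ a_t,\ b_t\big),\qquad f(\widetilde X_t)=\tfrac12(a_t+b_t).$$

For a fixed key, $\widetilde X_t$ determines $(H_t,a_t)$, and $H_{t+1}$ is a function of this pair and $r_{t+1}$. So $(\widetilde X_t)$ is a stationary Markov chain on at most $8d\,2^K$ states. Call its kernel $Q_{\theta,\sigma}$.

The stationary law has full support, and $\widetilde X_{t+K+1}$ is independent of $\widetilde X_t$. The chain is therefore irreducible and aperiodic. When $r_{t+1}=0$, the next state does not depend on the current one, so $\delta(Q_{\theta,\sigma})\le1/2$.

We have $\bar f=0$ and $\gamma_0=1/2$. Also $\sum_k\mathbb E[a_0s_k]=2^{-K}$ and $\mathbb E[s_0s_k]\ge0$. Summing the covariances gives
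$$\kappa_{Q_{\theta,\sigma}}=\frac12+\frac{\theta\,2^{-K}}2+\frac{\theta^2}4\sum_{k\ne0}\mathbb E[s_0s_k].$$

Now let $p=\min\{1,2/\tau\}$ and $P_{\theta,\sigma}=(1-p)I+pQ_{\theta,\sigma}$. Then $\delta(P_{\theta,\sigma}^\tau)\le(1-p/2)^\tau\le1/2$. The asymptotic variance $\kappa_\theta$ of this chain does not depend on the key. By (2),
$$\kappa_\theta-\kappa_0\ge\tau\theta\,2^{-K}/4.\tag{5}$$

#### Step 2: Bounding the information in memory

Put $\eta=4^{-K}/K$. The following lemma is proved in Appendix B.

**Lemma 3.3.** *Draw the key uniformly. Let a deterministic, possibly time-dependent, $M$-bit recursion read $\widetilde X_1,\dots,\widetilde X_T$, and let $\mathbb Q_\theta$ be the law of its final memory. Then*
$$\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_0)\le\theta^2T\Big(\eta+\frac{2KT}d+\frac{\theta^2K^2}4\Big).\tag{6}$$
*Moreover, for every integer $L\ge1$ with $\theta^2L\le1$,*
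$$\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_0)\le\theta^2(T+L)\Big(4\eta+\frac{8KL}d+\frac{8K^2M}L+2\theta^2L\Big).\tag{7}$$

#### Step 3: Choosing the parameters

Suppose first that $\Xi\ge2^{16}$. For an absolute constant $c_0\le1$ to be chosen, set
$$K=\lfloor\tfrac1{16}\log_2\Xi\rfloor,\quad w=2^K,\quad d=\lfloor S/(8w)\rfloor,\quad T=\lfloor6N\rfloor,\quad\theta^2=\frac{c_0}{N\eta}.$$
Then $N\ge w^{16}$ and $\max\{S/M,S/N\}\ge w^{16}$. We also have
$$K\le w,\qquad\eta\ge w^{-3},\qquad d\ge S/(16w),\qquad\theta^2\le w^3/N\le1/4 .$$
All the chains $P_{\theta,\sigma}$ and $P_{0,\sigma}$ belong to $\mathcal P(S,\tau)$.

* If $N\le S/w^5$, then $KT/d\le96w^{-3}$ and $\theta^2K^2\le w^{-3}$. We use (6).
* If $N>S/w^5$, then $S\ge Mw^{16}$, and hence $N\ge Mw^{11}$. We use (7) with $L=Mw^5\le N$. Here $KL/d\le16w^{-9}$, $K^2M/L\le w^{-3}$ and $\theta^2L\le w^{-3}$.

In both cases the divergence is at most $C\theta^2N\eta=Cc_0$. Choose $c_0$ so that this is at most $1/2$.

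A stationary path of $P_{\theta,\sigma}$ is obtained by advancing along $(\widetilde X_t)$ according to independent Bernoulli($p$) coins. In $n$ observations, the expected number of terms used is at most $1+np\le3N$. So at most $T$ terms are used with probability at least $1/2$.

Condition on such a coin sequence and on the seed. Any $M$-bit estimator then becomes a recursion of the kind in Lemma 3.3, which ignores the unused terms. Average its risk over the key and over the two hypotheses $0$ and $\theta$. By Lemma C.2 and (5), this average is at least
$$\frac12\cdot\frac{(\kappa_\theta-\kappa_0)^2}8\ge\frac{c_0\tau^2K}{256N}\ge c\,\frac{\tau^3}n\log(2+\Xi).$$

If $\Xi<2^{16}$, it suffices to prove the bound $c\tau^2/N$. Take the stationary symmetric two-state chain with $f=\pm1$ and flip probability $\lambda$. It has $\kappa=1/\lambda-1$ and $\delta(P)=|1-2\lambda|$. The choices
$$\lambda_0=\frac1{2\tau},\qquad\lambda_1=\lambda_0\Big(1+\frac1{2\sqrt N}\Big)$$
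both give chains in $\mathcal P(2,\tau)$. Their asymptotic variances differ by at least $\tau/(2\sqrt N)$. The divergence between the path laws is at most $n(\lambda_1-\lambda_0)^2/(\lambda_0(1-\lambda_0))\le1/4$. Lemma C.2 finishes the proof. ∎

## 4 Applications in Reinforcement Learning

Take a finite Markov decision process with state set $\mathcal S$, action set $\mathcal A$ and rewards in $[-1,1]$. Suppose that a policy $\mu$ induces an irreducible, aperiodic state chain with $\delta(P_\mu^\tau)\le1/2$. The chain of state–action pairs, restricted to its support, then belongs to $\mathcal P(|\mathcal S||\mathcal A|,\tau+1)$.

Let $\kappa_\mu$ be the asymptotic variance of the reward. Theorem 2.1(a) with $m=1$ gives
$$\mathbb E(\kappa_n-\kappa_\mu)^2\le\frac{C\tau^3\log(2|\mathcal S||\mathcal A|)}n,$$
using $O(\log(n|\mathcal S||\mathcal A|))$ bits. No features are needed, and there is no approximation error. Theorem 3.1 applies already to processes with a single action.

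## 5 Conclusions and Future Work

In long runs, restricting an estimator of the asymptotic variance to $M$ bits multiplies the minimax MSE by a factor of order $\log(2+S/M)$. Three questions remain.

* What is the minimax risk when $N$ is close to $S$ and the memory is nearly linear in $S$?
* Our estimator needs an upper bound on $\tau$ or a lower bound on $\Delta_1$. What does adaptation to these quantities cost in finite samples?
* The threshold at which Algorithm 2 starts using its table is very conservative. A practical version would need a sharper analysis.

## Appendix A: Proofs for Results in Section 2

### A.1 Proof of Lemma 2.3

Write $\ell=\ell_j$. Let $\Sigma_r$ be the sum of $f-\bar f$ over $I_r$, and put $c_k=\mathbb E_\pi[\Sigma_1\Sigma_{1+k}]$. Counting the pairs at each lag gives
$$\kappa^{[j]}=\frac{c_0+2c_1}\ell=\gamma_0+2\sum_{k\ge1}\min\{1,(2-k/\ell)_+\}\,\gamma_k .$$
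Thus $|\kappa^{[j]}-\kappa|\le2\sum_{k\ge\ell}|\gamma_k|\le8\tau4^{-j}$.

Doubling the block length replaces $c_0$ by $2c_0+2c_1$ and $c_1$ by $c_1+2c_2+c_3$. Hence
$$\kappa^{[2j]}-\kappa^{[j]}=(2c_2+c_3)/\ell=12\ell\operatorname{Cov}_\pi(A,B).$$
Both $A$ and $B$ have stationary mean $\beta$. ∎

### A.2 Proof of Lemma 2.4

Let $v(x)$ be the expectation of $B$ given that the pivot is $x$. By (1), $|v|\le\min\{1,\rho\}$. Index the frames of Stage 3 by $i=1,\dots,q$. Put $\chi_i=\mathbf 1\{Y_i\in\mathcal G\}$, and set $D_i=0$ when $\chi_i=0$.

Let $W$ denote the table at the end of Stage 3. Its update rule gives
$$\sum_iD_iv(Y_i)=\frac1\alpha\sum_{x\in\mathcal G}W(x)v(x).$$
Therefore $T=T_1+T_2+T_3$, where
$$T_1=\sum_i\chi_iA_iv(Y_i),\qquad T_2=\sum_i\chi_i(A_i-D_i)\big(B_i-v(Y_i)\big),\qquad T_3=\frac1\alpha\sum_{x\in\mathcal G}W(x)\big(U(x)-v(x)\big).$$

Let $W_i^\circ$ be the table that Stage 3 would produce after $i$ frames if $|U|=1$ throughout $\mathcal G$. Extend it by zero outside $\mathcal G$. It depends only on the observations of Stage 3, and $|W^\circ_i|\le1$. Since different entries do not interact, $W=|U|\,W_q^\circ$, and the same relation holds after every frame.

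**The term $T_1$.** By the Markov property, its summands have stationary mean $\mathbb E_\pi[AB\mathbf 1\{Y\in\mathcal G\}]$. Their squares are at most $\rho$. By Lemma C.1(b), $T_1/q$ estimates this mean with MSE at most $12\rho/q$.

**The term $T_2$.** The factor $\chi_i(A_i-D_i)$ and all earlier summands are known at the $i$th pivot. Given that history, $B_i$ has mean $v(Y_i)$ and variance at most one. Put $w_i=W^\circ_{i-1}(Y_i)$. If $\chi_i=1$ and $U(Y_i)\ne0$, then $|A_i-D_i-w_i|\le\alpha$. Orthogonality of martingale differences gives
$$\mathbb ET_2^2\le2\sum_i\mathbb Ew_i^2+2q\alpha^2+\sum_i\mathbb P\big(Y_i\in\mathcal G,\ U(Y_i)=0\big).\tag{8}$$

We bound the first sum by a drift argument. The rounding error is at most $\alpha$ and $|A_i-w_i|\le2$. So, in the Euclidean norm,
$$\|W_i^\circ\|^2-\|W_{i-1}^\circ\|^2\le2\alpha w_i(A_i-w_i)+6\alpha^2 .$$
This also holds when $\chi_i=0$, since then $w_i=0$. Summing from $W_0^\circ=0$ yields
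$$\sum_iw_i^2\le\sum_iw_iA_i+3\alpha q .$$

The function $W^\circ_{i-1}$ is known before frame $i$. Given the history through block $I_1$ of that frame, (1) shows that the mean of $w_i$ is within $2^{1-j}$ of $\pi(W_{i-1}^\circ)$. Given the history before the frame, the mean of $A_i$ is at most $\rho$ in absolute value, because $I_0$ is skipped. Hence $\mathbb E[w_iA_i]\le\rho+2^{1-j}\le2\rho$, and
$$\sum_i\mathbb Ew_i^2\le q(2\rho+3\alpha).\tag{9}$$

For the last sum in (8), note that the pivots of Stage 1 form a Markov chain with kernel $Q=P^{5\ell_j}$, and $\delta(Q)\le1/2$. Fix a state $x\in\mathcal G$. The function $h=\sum_{k\ge0}(Q^k\mathbf 1_x-\pi(x))$ has oscillation at most $2$. It satisfies $Qh-h=\pi(x)$ away from $x$.

Stop the pivot chain when it hits $x$ or after $q$ transitions. By optional stopping, $\pi(x)$ times the expected number of transitions is at most $2$. Thus $\pi(x)\mathbb P(U(x)=0)\le2/q$.

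Stage 2 lasts at least $q\tau$ steps. Conditioning on Stage 1 and using (1), we get
$$\mathbb P\big(Y_i\in\mathcal G,\ U(Y_i)=0\big)\le2S/q+2^{1-q}.$$
Together with (8) and (9), this gives $\mathbb ET_2^2\le C\big(q(\rho+\alpha)+S\big)$.

**The term $T_3$.** Put $\xi(x)=U(x)-|U(x)|v(x)$. Then $|\xi|\le2$ and $\alpha T_3=\sum_xW_q^\circ(x)\xi(x)$.

Imagine that a sign $\varepsilon_k$ with mean $B$ is drawn in every frame $k$ of Stage 1, and let $Y'_k$ be the pivot of that frame. Then
$$\xi(x)=\sum_k\mathbf 1\{k\text{ is the first frame with pivot }x\}\,\big(\varepsilon_k-v(Y'_k)\big).$$
The summands are martingale differences, and a frame has only one pivot. Hence $\mathbb E[\xi(x)\xi(y)]=0$ for $x\ne y$.

Because of Stage 2, (1) shows that the conditional mean of $W_q^\circ(x)W_q^\circ(y)$ given Stage 1 is within $2^{1-q}$ of a constant. As $q\ge S$,
$$\alpha^2\,\mathbb ET_3^2\le4S+8S^22^{-q}\le8S.$$
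Combining the bounds on $T_1,T_2,T_3$ proves the lemma. ∎

### A.3 Proof of Corollary 2.2

The symmetric part of $D_\pi(I-P)$ annihilates $\mathbf 1$ and has trace at most one. Its other $S-1$ eigenvalues are at least $\Delta_1$. So $\Delta_1\le1/(S-1)$.

The form $\mathcal E(v)=v^{\mathsf T}D_\pi(I-P)v$ is unchanged by adding constants to $v$. Therefore $\mathcal E(v)\ge\Delta_1\operatorname{osc}(v)^2/2$, where $\operatorname{osc}(v)=\max v-\min v$. Let $\bar P=(I+P)/2$. Since $P$ is a contraction on $L^2(\pi)$,
$$\|\bar Pv\|_\pi^2\le\|v\|_\pi^2-\tfrac12\mathcal E(v)\le\|v\|_\pi^2-\tfrac14\Delta_1\operatorname{osc}(v)^2 .$$
Take $|v|\le1/2$ and apply this to $v,\bar Pv,\dots,\bar P^kv$. Oscillation does not increase under $\bar P$, so summing gives $(k+1)\Delta_1\operatorname{osc}(\bar P^kv)^2\le1$. Thus $\bar P\in\mathcal P(S,\tau)$ for $\tau=\lceil4/\Delta\rceil\le5/\Delta$.

On each segment, simulate $\bar P$ by holding every observed state for an independent geometric time with mean two. Use as many simulated steps as the segment has observations. Estimate $\kappa_{\bar P}$ by Algorithm 2 with $m=1$. Estimate $\gamma_0$ from the averages of $f$ and $f^2$, which gives MSE $O(\tau/n)$ by Lemma C.1(a).

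By (2), $\kappa_P=(\kappa_{\bar P}-\gamma_0)/2$, so the claim follows from Theorem 2.1(a). On segments shorter than $\tau$, output zero and use $\kappa_P\le4\tau$. ∎

## Appendix B: Proof of Lemma 3.3

Call the collection $(\sigma,(i_t),(a_t),(r_t))$ the *environment*. Its law does not depend on $\theta$. Vector norms in this appendix are Euclidean.

### B.1 What one window reveals

Fix a window $I$ of $L$ consecutive times. Let $\mathcal C$ be the set of $t\in I$ whose index $i_t$ occurs more than once in $I$. Then $\mathbb E|\mathcal C|\le L^2/d$. Put $\mathcal U=\bigcup_{t\in\mathcal C}\{t-K+1,\dots,t\}$. Let $\mathcal F_I$ be generated by
$$(a_t)_{t\in\mathbb Z},\qquad\big(i_t,\ H_t+\sigma(i_t)\big)_{t\in I},\qquad(r_u)_{u\in\mathcal U}.$$
It contains everything observed in the window except $b=(b_t)_{t\in I}$. Put $s=(s_t)_{t\in I}$ and $\bar s=\mathbb E[s\mid\mathcal F_I]$. We claim that
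$$\mathbb E\|\bar s\|^2\le L\Big(\eta+\frac{2KL}d\Big),\tag{10}$$
$$\mathbb E\big[e^{\langle v,s-\bar s\rangle}\mid\mathcal F_I\big]\le e^{K^2\|v\|^2/8}\quad\text{for all }v\in\mathbb R^I.\tag{11}$$

Condition on all the variables $i_t,a_t,r_t$. For $t\in I\setminus\mathcal C$, the words $H_t+\sigma(i_t)$ are independent and uniform, because each uses its own entry of the key. They are also independent of the encrypted words at times in $\mathcal C$. The joint law of the latter depends on $r$ only through $(r_u)_{u\in\mathcal U}$. By Bayes' rule, the bits $(r_u)_{u\notin\mathcal U}$ remain independent and fair given $\mathcal F_I$.

It follows that $\bar s_t=2^{-K}\bar a_t$ unless $t$ is at distance less than $K$ from $\mathcal C$. There are at most $2K|\mathcal C|$ exceptional times, and $|\bar s_t|\le1$ at each. Since $\mathbb E\bar a_t^2=1/K$, we obtain (10).

For (11) we use the bounded differences inequality (McDiarmid, 1989). It states that if changing the $u$th of several independent variables changes $F$ by at most $c_u$, then $\mathbb Ee^{F-\mathbb EF}\le\exp(\sum_uc_u^2/8)$. For $F=\langle v,s\rangle$ we may take $c_u=\sum_{t\in I:\,u\le t<u+K}|v_t|$. By Cauchy–Schwarz, $\sum_uc_u^2\le K^2\|v\|^2$.

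### B.2 Proof of (6)

We use the second moment method for mixtures (Ingster and Suslina, 2003), with $I=\{1,\dots,T\}$. Under $\theta=0$, the vector $b$ is uniform given $\mathcal F_I$. Under $\theta$, its conditional density is the average over $s$ of $\prod_t(1+\theta s_tb_t)$.

Let $s'$ be a conditionally independent copy of $s$. The second moment of this density is
$$\mathbb E\Big[\prod_t(1+\theta^2s_ts'_t)\,\Big|\,\mathcal F_I\Big]\le\mathbb E\big[e^{\theta^2\langle s,s'\rangle}\mid\mathcal F_I\big]\le\exp\Big(\theta^2\|\bar s\|^2+\frac{\theta^4K^2T}4\Big).$$
The last step applies (11) first to $s'$ and then to $s$, using $\|s\|^2,\|\bar s\|^2\le T$.

By Jensen's inequality, the conditional divergence is at most the logarithm of this second moment. Taking expectations, then using (10) and data processing, gives (6).

### B.3 Proof of (7)

Split time into $\lceil T/L\rceil$ windows of length $L$, padding the last with ignored observations. Reveal the environment and the memory at the end of each window. This can only increase the divergence.

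Given the environment, the signs $b_t$ are independent. By the chain rule, the divergence is at most a sum over windows. Each term is the expected divergence of the outgoing memory, given the environment and the incoming memory.

Fix a window $I$ and an incoming memory $z$. The outgoing memory is $\phi_z(b)$, where the map $\phi_z$ is determined by $z$ and $\mathcal F_I$. Let $\mathbb E_0$ denote expectation over a uniform $b$ alone, and put
$$\Lambda_z=\mathbb E_0\Big[\mathbb E_0[b\mid\phi_z]\,\mathbb E_0[b\mid\phi_z]^{\mathsf T}\Big].$$
This matrix is $\mathcal F_I$-measurable. By Jensen's inequality, its eigenvalues lie in $[0,1]$. Write $\mathsf I$ for mutual information under the uniform law. Pinsker's inequality and the independence of the signs give
$$\operatorname{tr}\Lambda_z\le2\sum_{t\in I}\mathsf I(b_t;\phi_z)\le2\,\mathsf I(b;\phi_z)\le2M.\tag{12}$$

Expand $\prod_t(1+\theta s_tb_t)=1+\theta\langle s,b\rangle+R$. By orthogonality of the monomials in $b$, and since $\theta^2L\le1$,
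$$\mathbb E_0R^2=\prod_t(1+\theta^2s_t^2)-1-\theta^2\|s\|^2\le\theta^4L^2 .$$
The divergence for this window is at most the corresponding $\chi^2$ divergence. With $\xi=s-\bar s$, that is
$$\mathbb E_0\big(\mathbb E_0[\theta\langle s,b\rangle+R\mid\phi_z]\big)^2\le2\theta^2s^{\mathsf T}\Lambda_zs+2\theta^4L^2\le4\theta^2\|\bar s\|^2+4\theta^2\max_{z'}\xi^{\mathsf T}\Lambda_{z'}\xi+2\theta^4L^2 .\tag{13}$$
The incoming memory may be correlated with the key. The maximum over all $2^M$ memory values accounts for this: the right side of (13) depends on the environment alone.

To bound the maximum, we linearize with an independent standard Gaussian vector $\zeta$, as in Hsu, Kakade and Zhang (2012). For each fixed $z$, (11) and (12) give
$$\begin{aligned}\mathbb E\big[e^{\xi^{\mathsf T}\Lambda_z\xi/K^2}\mid\mathcal F_I\big]&=\mathbb E\big[e^{\sqrt2\langle\Lambda_z^{1/2}\zeta,\,\xi\rangle/K}\mid\mathcal F_I\big]\le\mathbb E_\zeta\, e^{\zeta^{\mathsf T}\Lambda_z\zeta/4}\\&=\prod_k(1-\lambda_k/2)^{-1/2}\le e^{\operatorname{tr}\Lambda_z/2}\le e^M,\end{aligned}$$
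where the $\lambda_k\in[0,1]$ are the eigenvalues of $\Lambda_z$. Summing over $z$ and applying Jensen's inequality,
$$\mathbb E\max_z\xi^{\mathsf T}\Lambda_z\xi\le K^2\log(2^Me^M)\le2K^2M .$$

By this bound and (10), the expectation of (13) is at most
$$\theta^2L\Big(4\eta+\frac{8KL}d+\frac{8K^2M}L+2\theta^2L\Big).$$
Summing over the $\lceil T/L\rceil$ windows proves (7). ∎

## Appendix C: Auxiliary Technical Lemmas

**Lemma C.1.** *Let $P\in\mathcal P(S,\tau)$, with any initial law.*

*(a) If $|f|\le1$ and $\ell\ge\tau$, then $\big\|\sum_{t<\ell}(f(X_t)-\bar f)\big\|_4\le C\sqrt{\ell\tau}$.*

*(b) Let $\psi_1,\dots,\psi_q$ be the values of a function $\psi$ on time windows of equal length, each beginning at least $\tau$ steps after the previous one ends. Suppose that $\mathbb E_x\psi^2\le v^2$ for every state $x$ at the start of the window. Then*
$$\mathbb E\Big(\frac1q\sum_i\psi_i-\mathbb E_\pi\psi\Big)^2\le\frac{12v^2}q .$$

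*Proof.* (a) Split the sum into residue classes modulo $\tau$. Each has at most $2\ell/\tau$ terms and follows the kernel $Q=P^\tau$. The function $h=\sum_{k\ge0}Q^k(f-\bar f)$ satisfies $h-Qh=f-\bar f$, and $|h|\le4$ by (1).

Each class sum is therefore a martingale with increments bounded by $8$, plus a boundary term bounded by $8$. By Azuma's inequality, its $L^4$ norm is at most $C\sqrt{\ell/\tau}$. Add the $\tau$ classes by Minkowski's inequality.

(b) Put $\bar\psi_i=\psi_i-\mathbb E_\pi\psi$, so that $\|\bar\psi_i\|_2\le2v$. Apply (1) to the function $x\mapsto\mathbb E_x\psi$. For $k\ge1$, the conditional mean of $\bar\psi_{i+k}$ given the history through window $i$ is at most $2^{1-k}v$ in absolute value. Hence $|\mathbb E\bar\psi_i\bar\psi_{i+k}|\le4v^22^{-k}$ for all $k\ge0$. Sum over pairs. ∎

**Lemma C.2 (Le Cam's two-point bound).** *If $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le1/2$, then for any statistic $\hat t$ and any reals $t_0,t_1$,*
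$$\tfrac12\mathbb E_{\mathbb Q_0}(\hat t-t_0)^2+\tfrac12\mathbb E_{\mathbb Q_1}(\hat t-t_1)^2\ge(t_1-t_0)^2/8 .$$

*Proof.* By Pinsker's inequality, the measure $\min\{\mathbb Q_0,\mathbb Q_1\}$ has mass at least $1/2$. Integrate $(\hat t-t_0)^2+(\hat t-t_1)^2\ge(t_1-t_0)^2/2$ against it. ∎
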